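# Gauss–Seidel Plug-and-Play without an Objective Function: A Sharp Angle Condition on the Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block plug-and-play (PnP) methods restore an image by applying denoisers to several coupled unknowns in turn. Their convergence proofs assume that each denoiser is a proximal map, so that an objective function decreases. We determine how far this assumption can be removed. Suppose that the coupling is a least-squares term in which each measurement involves at most $q$ blocks. To a firmly nonexpansive denoiser we attach an angle $\delta$, which measures the asymmetry of its Jacobian. We prove that Gauss–Seidel PnP is globally stable, for nonlinear denoisers and all the usual block-wise step sizes, when $\delta\le\pi/q$. For $q\ge3$, no larger angle has this property, and we find the exact step-size threshold beyond it. The proof replaces the descent inequality by a new inequality for non-conservative maps, obtained from an oblique boundary problem for harmonic functions. It also covers inertia and hybrid Jacobi–Gauss–Seidel weights. Finally, we show that proximal structure becomes necessary when $q$ is unrestricted, or when another block may be non-convex.

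## 1. Introduction

Image restoration often involves several unknowns, such as layers, tiles, or an image and its sparse code. A standard model is

$$
\min_x\ \sum_{j=1}^p\theta_j(x_j)+h(x),\qquad h(x)=\frac12\Big\|\sum_{j=1}^pB_jx_j-Y\Big\|^2. \tag{1.1}
$$

Block proximal methods treat one unknown at a time. The Gauss–Seidel order is attractive because its step sizes need only satisfy the block-wise condition

$$
\eta:=\max_j\gamma_j\|B_j\|^2<1. \tag{1.2}
$$

Huang, Wu, Cheng, Zeng, Schönlieb and Aviles-Rivero [1] combined such methods with plug-and-play priors [2]. Their algorithm, PnP-iBPLM, replaces proximal steps by denoisers, adds inertia, and uses a weight matrix to interpolate between the Jacobi and Gauss–Seidel rules. Its analysis requires gradient-step denoisers that are exact proximal maps [3].

Common denoisers have non-symmetric Jacobians and are not proximal maps [4]. For parallel forward–backward iterations this is harmless, since firm nonexpansiveness suffices [5]. A Gauss–Seidel sweep, however, need not be nonexpansive, and without proximal structure there is no objective to decrease. This leaves a basic question: *which denoisers can be used in a Gauss–Seidel sweep?*

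The answer depends on two numbers. The **overlap** $q\ge2$ bounds the number of blocks entering any one row of $B=[B_1,\dots,B_p]$. The **angle** $\delta$ is a pointwise bound on the Jacobian of the denoiser (Definition 3.1). Proximal maps of convex functions have angle $0$, and angle at most $\pi/2$ means firm nonexpansiveness.

**Contributions.** Our results are as follows.

- Without inertia, and within the range (1.2), the Gauss–Seidel increments are square summable from every starting point whenever a fixed point exists and
$$
\eta<\frac{2}{1+\tan\delta\,\cot(\pi/q)}. \tag{1.3}
$$
The bound does not depend on the dimension, and the iterates converge if the fixed point is unique (Theorem 3.8). If (1.3) is strictly reversed, they can diverge exponentially (Theorem 4.1). Thus, for $q\ge3$, the whole range (1.2) is admissible exactly when $\delta\le\pi/q$.
- We prove a substitute for cyclic monotonicity that holds for nonlinear maps without a potential (Proposition 3.5). It also gives a convergence condition for every weight matrix, with inertia (Theorem 3.7).
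- Every firmly nonexpansive denoiser that is not a convex proximal map is unstable on some strongly convex least-squares problem, however small $\eta$ is (Theorem 4.2).
- If a second block may be non-convex, a denoiser excludes cycles if and only if it is proximal (Theorem 4.3). In this sense the proximal hypothesis of [1] is necessary in the non-convex setting.

Section 2 discusses earlier work. Section 3 contains the convergence theory, Section 4 the converse results, and Section 5 concludes.

## 2. Related Work

### 2.1. Cyclic Block Algorithms

PALM [6] and its inertial version [7] are analysed through a decreasing merit function. For monotone inclusions, Attouch, Bolte, Redont and Soubeyran [8] use a Fejér argument when the quadratic couplings involve two blocks at a time. This is the closest predecessor of our theorem and corresponds to $q=2$.

For general nonexpansive maps, Chow, Wu and Yin [9] use vanishing relaxation parameters, or small ones under a strong monotonicity condition. Song and Diakonikolas [10] modify the cyclic method by operator extrapolation. The fully coupled matrix in our first counterexample is the limit of the family used by Sun and Ye [11] to show that cyclic descent can be slow.

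### 2.2. Block Plug-and-Play Algorithms

Deterministic block PnP methods have been studied with MMSE or gradient-step denoisers [1, 12, 13], all of which are conservative. Non-conservative denoisers have been treated with random block selection [14, 15]. Table 1 summarises the comparison.

**Table 1.** Settings of convergence results for block methods.

| Work | Cyclic order | Non-conservative maps | Main restriction |
|---|---|---|---|
| [1, 12, 13] | yes | no | an objective exists |
| [14, 15] | no | yes | random selection |
| [8] | yes | yes | two-block couplings |
| [9] | yes | yes | vanishing or small relaxation |
| This paper | yes | yes | least squares, sharp condition (1.3) |

### 2.3. Sectorial Operators and Multipliers

Angle conditions are classical in monotone operator theory [16]. Asplund [17] proved that a matrix is $q$-cyclically monotone exactly when its numerical range lies in the sector of half-angle $\pi/q$. For an invertible linear denoiser $\mathcal D$, our condition $\delta\le\pi/q$ therefore says that $\mathcal D^{-1}-I$ is $q$-cyclically monotone.

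We follow the multiplier method of Zames and Falb [18]. The continuation argument in Proposition 3.6 is that of Megretski and Rantzer [19]; see [20] for such methods in optimisation. For vector-valued maps, validity of the full Zames–Falb class requires a potential [21]. Phases of nonlinear systems have also been defined through the Hilbert transform [22]. The new ingredient here is an explicit discrete-time multiplier that needs no potential and is accurate enough to reach the exact threshold.

## 3. Convergence Analysis

**Notation.** We write $i$ for the imaginary unit, $v^*$ for the conjugate transpose, and $\|x\|_\gamma^2=\sum_j\|x_j\|^2/\gamma_j$. Let
$$S_\delta=\{re^{i\vartheta}:r\ge0,\ |\vartheta|\le\delta\}.$$
For sequences, $(\mathsf Sx)^k=x^{k-1}$ and $\Delta=I-\mathsf S$. Their norms and inner products are those of $\ell^2(\mathbb Z)$. The Fourier transform is $\widehat x(\varphi)=\sum_kx^ke^{-ik\varphi}$.

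We study the algorithm of [1] with constant parameters.

> **Algorithm 1 (PnP-iBPLM).** Choose $\gamma_j>0$, $\alpha\in[0,1)$, and $w_{jl}\in[0,1]$ with $w_{jl}=1$ for $l\ge j$. Set $x^{-1}=x^0$. For $k\ge0$ and $j=1,\dots,p$, compute
> $$
> \begin{aligned}
> \tilde x_j^k&=x_j^k+\alpha(x_j^k-x_j^{k-1}),&
> x_l^{k,j}&=(1-w_{jl})x_l^{k+1}+w_{jl}x_l^k,\\
> z_j^{k+1}&=\tilde x_j^k-\gamma_j\nabla_jh(\tilde x_j^k,x^{k,j}_{\ne j}),&
> x_j^{k+1}&=\mathcal D_j(z_j^{k+1}).
> \end{aligned}
> $$

The Gauss–Seidel rule is $w_{jl}=0$ for $l<j$. A *fixed point* is a solution of $x_j=\mathcal D_j(x_j-\gamma_j\nabla_jh(x))$ for all $j$.

**Definition 3.1.** Let $0\le\delta\le\pi/2$. A Lipschitz map $\mathcal D:\mathbb R^n\to\mathbb R^n$ has *angle at most $\delta$* if, almost everywhere, its Jacobian $J$ satisfies
$$
(Jv)^*(v-Jv)\in S_\delta\qquad\text{for all }v\in\mathbb C^n .
$$

**Remark 3.2.** The real part of this quantity is $\frac14(\|v\|^2-\|(2J-I)v\|^2)$, and its imaginary part is $-\operatorname{Im}v^*Jv$. Hence every such map is firmly nonexpansive, and convex proximal maps have angle $0$. For $\delta>0$, expanding the square shows that the condition is equivalent to
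$$
\|\sin\delta\,(2J-I)+i\cos\delta\,I\|\le1 .
$$
This is a spectral-norm constraint of the kind penalised during training in [5].

**Assumption 3.3.** The function $h$ has the form (1.1), condition (1.2) holds, and a fixed point $x^\star$ exists. Every $\mathcal D_j$ has angle at most $\delta$, where $0<\delta<\pi/2$.

### 3.1. A Substitute for Cyclic Monotonicity

For a convex proximal map with $\mathcal D(0)=0$, square-summable inputs and outputs satisfy $\langle z-x,\Delta x\rangle\ge0$. This is the telescoping inequality behind descent proofs. We show that it survives at positive angles if $\Delta x$ is first passed through a suitable isometry.

Put $\nu=\delta/\pi$. For $0<t<\pi/2$ and $|\sigma|\le1$, define
$$
\rho(t)=\frac{\tan^\nu t}{\sin t},\qquad
\Gamma(\sigma)=\int_0^{\pi/2}e^{-i\sigma t}\rho(t)\,dt,\qquad
\psi(\sigma)=-2\arg\Gamma(\sigma).
$$
The function $\rho$ is integrable and $\operatorname{Re}\Gamma>0$. Thus $\psi$ is smooth and odd.

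**Lemma 3.4.** *For $0\le\sigma\le1$, we have $0\le\psi(\sigma)\le\delta(1+\sigma)/2$.*

*Proof.* Let $\chi=\psi/2$. Since $\operatorname{Im}\Gamma\le0$ on $[0,1]$, we have $0\le\chi<\pi/2$. The formula $\int_0^{\pi/2}\tan^at\,dt=\pi/(2\cos(a\pi/2))$, valid for $|a|<1$, gives
$$
\Gamma(1)=\frac{\pi}{2\sin(\delta/2)}-\frac{i\pi}{2\cos(\delta/2)}.
$$
Hence $\psi(1)=\delta$, and it suffices to prove $\chi'\ge\delta/4$ on $[0,1]$. Differentiation yields
$$
\chi'(\sigma)=\frac{\int_0^{\pi/2}t\cos(\sigma t-\chi)\rho(t)\,dt}{\int_0^{\pi/2}\cos(\sigma t-\chi)\rho(t)\,dt}.
$$
The weight in this mean is $t^{\nu-1}(\pi/2-t)^{1-\nu}$ multiplied by
$$
\left(\frac{t}{\sin t}\cdot\frac{\sin(\pi/2-t)}{\pi/2-t}\right)^{1-\nu}
\left(\cos\chi\,\frac{\cos\sigma t}{\cos t}+\sin\chi\,\frac{\sin\sigma t}{\cos t}\right).
$$
Both factors are positive and nondecreasing in $t$. Multiplying a density by such a function cannot decrease its mean. After normalisation, $t^{\nu-1}(\pi/2-t)^{1-\nu}$ is a $\mathrm{Beta}(\nu,2-\nu)$ density on $(0,\pi/2)$, with mean $\pi\nu/4=\delta/4$. ∎

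Let $\Pi$ be the Fourier multiplier with symbol
$$
\Pi(\varphi)=(1-e^{-i\varphi})\,e^{-i\psi(1-\varphi/\pi)},\qquad 0\le\varphi\le2\pi. \tag{3.1}
$$
The symbol is continuous and satisfies $\Pi(2\pi-\varphi)=\overline{\Pi(\varphi)}$. Thus $\Pi$ maps real sequences to real sequences, and $\|\Pi x\|=\|\Delta x\|$.

**Proposition 3.5.** *Let $\mathcal D$ have angle at most $\delta$, with $\mathcal D(0)=0$. If $z\in\ell^2$ and $x^k=\mathcal D(z^k)$ for all $k$, then*
$$
\langle z-x,\Pi x\rangle\ge0 .
$$

*Proof.* We interpolate the sequence by a harmonic function whose oblique derivative vanishes wherever its boundary values move.

*Step 1: elementary harmonic functions.* In the upper half-plane $s=t+iy$, let
$$
\Phi(s)=\frac{(\tan s)^\nu}{\sin s}.
$$
Since $\operatorname{Im}\tan s>0$, the principal power is holomorphic. We have $\Phi(s+\pi)=-\Phi(s)$ and
$$
|\Phi(t+iy)|\le\min\big\{|\sin t|^{\nu-1}|\cos t|^{-\nu},\ 1/\sinh y\big\}. \tag{3.2}
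$$
The boundary values of $\Phi$ are $\rho(t)$ on $(0,\pi/2)$ and $e^{i\delta}\rho(\pi-t)$ on $(\pi/2,\pi)$.

For $|\sigma|<1$, let $F_\sigma$ be the primitive of $e^{i\sigma s}\Phi(s)$ that vanishes as $y\to\infty$. It is continuous up to the real axis, because the singularities of $\Phi$ are integrable powers. Set
$$
u_\sigma=\frac{F_{-\sigma}-\overline{F_\sigma}}{2i},\qquad
\varphi=\pi(1-\sigma),\qquad
\mathcal L=\cos\delta\,\partial_t-\sin\delta\,\partial_y .
$$
Then $u_\sigma$ is harmonic, $\overline{u_\sigma}=u_{-\sigma}$, and $u_\sigma(s+\pi)=e^{i\varphi}u_\sigma(s)$. Both $u_\sigma$ and its gradient decay as $y\to\infty$. On the real axis,
$$
\partial_tu_\sigma=e^{-i\sigma t}\operatorname{Im}\Phi,\qquad
\mathcal Lu_\sigma=e^{-i\sigma t}\operatorname{Im}(e^{-i\delta}\Phi).
$$
Therefore $u_\sigma$ equals a constant $X_\sigma$ on $[0,\pi/2]$, while $\mathcal Lu_\sigma=0$ on $(\pi/2,\pi)$. Moreover,
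$$
(e^{i\varphi}-1)X_\sigma=\int_{\pi/2}^{\pi}\partial_tu_\sigma\,dt=-e^{i\varphi}\sin\delta\ \overline{\Gamma(\sigma)},
\qquad
\int_0^{\pi/2}\mathcal Lu_\sigma\,dt=-\sin\delta\ \Gamma(\sigma).
$$
Hence $X_\sigma\ne0$ and
$$
\frac1{X_\sigma}\int_0^{\pi/2}\mathcal Lu_\sigma\,dt=(1-e^{-i\varphi})\frac{\Gamma(\sigma)}{\overline{\Gamma(\sigma)}}=\Pi(\varphi). \tag{3.3}
$$

*Step 2: smooth maps and periodic sequences.* Let $R:\mathbb R^n\to\mathbb R^n$ be smooth, with $v^*R'(a)v\in S_\delta$ for all $a\in\mathbb R^n$ and $v\in\mathbb C^n$. Take a real $N$-periodic sequence $x^k=\sum_{l=0}^{N-1}c_le^{2\pi ilk/N}$, on which $\Pi$ acts mode by mode. With $\sigma_l=1-2l/N$, put
$$
u=c_0+\sum_{l=1}^{N-1}c_l\,u_{\sigma_l}/X_{\sigma_l}.
$$
This function is real, harmonic, and $N\pi$-periodic in $t$. On $[k\pi,k\pi+\pi/2]$ it equals $x^k$, and by (3.3) the integral of $\mathcal Lu$ there is $(\Pi x)^k$. Between these intervals, $\mathcal Lu=0$.

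Define
$$
Q(y)=\int_0^{N\pi}\langle R(u),\mathcal Lu\rangle\,dt .
$$
For $v=u_t+iu_y$, harmonicity gives
$$
\begin{aligned}
\partial_t\langle R(u),u_t\rangle+\partial_y\langle R(u),u_y\rangle&=\operatorname{Re}v^*R'(u)v,\\
\partial_y\langle R(u),u_t\rangle-\partial_t\langle R(u),u_y\rangle&=\operatorname{Im}v^*R'(u)v.
\end{aligned}
$$
The $t$-derivatives integrate to zero, so
$$
Q'(y)=\int_0^{N\pi}\big(\cos\delta\operatorname{Im}v^*R'(u)v-\sin\delta\operatorname{Re}v^*R'(u)v\big)\,dt\le0 .
$$
Since $Q(y)\to0$ at infinity, $Q\ge0$. Letting $y\downarrow0$, with domination provided by (3.2), we obtain
$$
\sum_{k=0}^{N-1}\langle R(x^k),(\Pi x)^k\rangle\ge0. \tag{3.4}
$$

*Step 3: approximation.* The sector $S_\delta$ is closed and convex. By mollification, (3.4) therefore holds for Lipschitz maps $R$ that satisfy the sector condition almost everywhere.

For $0<\varepsilon<1$, the map $\mathcal D_\varepsilon=(1-\varepsilon)\mathcal D+\varepsilon I$ is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection. Let $R=(I-\mathcal D)\circ\mathcal D_\varepsilon^{-1}$. Almost everywhere, writing $\xi=Jv+\varepsilon(v-Jv)$, we have
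$$
\xi^*R'\xi=(Jv)^*(v-Jv)+\varepsilon\|v-Jv\|^2\in S_\delta .
$$
Apply (3.4) to the sequence $\mathcal D_\varepsilon(z^k)$ and let $\varepsilon\downarrow0$. This proves the asserted inequality, summed over one period, for periodic $z$.

For finitely supported $z$, periodise with period $N\to\infty$. The resulting sums are Riemann sums for $\frac1{2\pi}\int_0^{2\pi}(\widehat z-\widehat x)^*\Pi\widehat x\,d\varphi$. The general case follows by truncation. ∎

### 3.2. Convergence for General Weights

Define the block matrices
$$
A_{jl}=\sqrt{\gamma_j\gamma_l}\,B_j^TB_l,\qquad C_{jl}=(1-w_{jl})A_{jl}.
$$
The matrix $C$ is strictly block lower triangular. Let $A_d$ be the block-diagonal part of $A$, so that $0\preceq A_d\preceq\eta I$. Put
$$
E=\alpha(I-A_d),\qquad b=\|I+C-A\|+\alpha,\qquad
M(\zeta)=I+C-\zeta E+\frac{\zeta}{1-\zeta}A .
$$

**Proposition 3.6.** *Let Assumption 3.3 hold. Suppose that, for some $c>0$,*
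$$
\operatorname{Re}\big(e^{i\psi(1-\varphi/\pi)}\,v^*M(e^{-i\varphi})v\big)\ge c\|v\|^2 \tag{3.5}
$$
*for all complex $v$ and $0<\varphi\le\pi$. Then the following hold for every $x^0$.*

1. *We have $\sum_{k\ge1}\|x^{k+1}-x^k\|_\gamma^2\le(b/c)^2\|x^0-x^\star\|_\gamma^2$.*
2. *Every cluster point is a fixed point. If the set of fixed points is bounded, so is the sequence. In particular, $x^k\to x^\star$ if the fixed point is unique.*
3. *If $B$ is injective, the convergence is linear.*

*Proof.* Centre $x$ and $z$ at their fixed-point values, and divide block $j$ by $\sqrt{\gamma_j}$. Angles are unchanged, the product denoiser satisfies $\mathcal D(0)=0$, and $\|\cdot\|_\gamma$ becomes the Euclidean norm. The algorithm reads $x^k=\mathcal D(z^k)$ and $z-x+\mathcal Gx=0$, where
$$
\mathcal G=(I+C-E\mathsf S)\Delta+A\mathsf S=A+(I+C-A-E\mathsf S)\Delta. \tag{3.6}
$$
The symbol of $\mathcal G$ is $(1-\zeta)M(\zeta)$, with $\zeta=e^{-i\varphi}$. By conjugation, (3.5) also holds for $\pi<\varphi<2\pi$. Parseval's identity gives
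$$
\langle\mathcal Gx,\Pi x\rangle\ge c\|\Delta x\|^2\qquad(x\in\ell^2). \tag{3.7}
$$

The orbit need not belong to $\ell^2$, so we regularise. For $\varepsilon\ge0$ and sequences vanishing at $k\le0$, consider
$$
x^k=\mathcal D(z^k),\qquad z-x+(\mathcal G+\varepsilon I)x=e. \tag{3.8}
$$
This system is solved uniquely, time by time and block by block, by inverting the strongly monotone maps $I+\varepsilon\mathcal D_j$. The solution up to time $T$ depends only on $e$ up to time $T$. Call $\varepsilon>0$ *good* if $e\in\ell^2$ always implies $x\in\ell^2$.

Let $\varepsilon$ be good. Proposition 3.5, applied to the denoiser $I/2$, shows that $\langle x,\Pi x\rangle\ge0$. Applying it to $\mathcal D$ and using (3.7), we get
$$
0\le\langle z-x,\Pi x\rangle\le\|e\|\|\Delta x\|-c\|\Delta x\|^2.
$$
Also $\langle z^k-x^k,x^k\rangle\ge0$ by firm nonexpansiveness. Pairing (3.8) with $x$, and using (3.6) and $A\succeq0$, gives $\varepsilon\|x\|\le\|e\|+b\|\Delta x\|$. Thus, with $\Lambda=1+b/c$,
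$$
\|\Delta x\|\le\|e\|/c,\qquad \|x\|\le\Lambda\|e\|/\varepsilon. \tag{3.9}
$$

We claim that every $\varepsilon>0$ is good. Write $\|\cdot\|_T$ for the norm up to time $T$. Pairing (3.8) with $x$ up to that time gives $(\varepsilon-\|\mathcal G\|)\|x\|_T\le\|e\|$, so large $\varepsilon$ are good.

Next, a solution with parameter $\varepsilon'$ solves the system with parameter $\varepsilon$ and input $e+(\varepsilon-\varepsilon')x$. If $\varepsilon$ is good, applying (3.9) to the truncation of this input gives
$$
\|x\|_T\le\frac{\Lambda}{\varepsilon}\big(\|e\|+|\varepsilon-\varepsilon'|\,\|x\|_T\big).
$$
Hence $\varepsilon'$ is good whenever $|\varepsilon-\varepsilon'|<\varepsilon/\Lambda$. Repeating this step proves the claim.

As $\varepsilon\downarrow0$, each $x^k$ converges to its value at $\varepsilon=0$, because $\|(I+\varepsilon\mathcal D_j)^{-1}a-a\|\le\varepsilon\|a\|$. By Fatou's lemma, the first bound in (3.9) holds at $\varepsilon=0$.

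The actual iterates $(x^k)_{k\ge1}$, extended by zero, solve (3.8) with $\varepsilon=0$ and
$$
e^1=(I+C-A)x^0+E(x^0-x^{-1}),\qquad e^2=-Ex^0,\qquad e^k=0\quad(k>2).
$$
Since $x^{-1}=x^0$, we have $\|e\|\le b\|x^0\|$. This proves (1).

For (2), let $\mathcal T=\mathcal D^{-1}-I+A$. This operator is maximally monotone, by Minty's theorem and because $A$ is linear and monotone. Its zeros are the fixed points. By (3.6) and (1),
$$
g^k:=z^k-x^k+Ax^k\in\mathcal T(x^k),\qquad g^k\to0 .
$$
The graph of $\mathcal T$ is closed, so cluster points are zeros. Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to u$ along a subsequence. Monotonicity gives $\langle g,u\rangle\le0$ whenever $g\in\mathcal T(a)$. Since $0\in\mathcal T(0)$, it follows that $\langle g,a-tu\rangle\ge0$ for every $t\ge0$. By maximality, every $tu$ is a zero, so the set of fixed points is unbounded.

For (3), we have $A\succ0$, and hence $\lambda_{\min}(A)\|x^k\|\le\|g^k\|$. By (3.6), $\|g^k\|$ is bounded by a multiple of the last two increments. Restart the first bound in (3.9) from the pair $(x^n,x^{n+1})$. For $a_n=\sum_{k\ge n}\|x^k\|^2$, it gives
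$$
a_n\le c'(\|x^n\|^2+\|x^{n+1}\|^2)=c'(a_n-a_{n+2}),
$$
with $c'$ independent of $n$. Thus $a_n$ decays geometrically. ∎

We now verify (3.5). Set
$$
K=\frac{C-C^T}{2},\qquad
P=\Big(1-\frac{\alpha}{\cos\delta}\Big)(I-A_d)+A_d+\frac{C+C^T-A}{2}.
$$
For $0<\varphi\le\pi$, abbreviate $\psi=\psi(1-\varphi/\pi)\in[0,\delta]$. We have
$$
\frac{\zeta}{1-\zeta}=-\frac12-\frac i2\cot\frac\varphi2,\qquad
I-\zeta E=(1-\alpha\zeta)(I-A_d)+A_d,
$$
and $\operatorname{Re}(e^{i\psi}(1-\alpha\zeta))\ge\cos\psi-\alpha$. Therefore
$$
\frac{\operatorname{Re}(e^{i\psi}v^*Mv)}{\cos\psi}\ \ge\ v^*Pv+\tan\psi\ v^*\Big(iK+\frac12\cot\frac\varphi2\,A\Big)v. \tag{3.10}
$$

**Theorem 3.7.** *Let Assumption 3.3 hold, with arbitrary weights. If the Hermitian matrix $P+i\tan\delta\,K$ is at least $\mu I$ for some $\mu>0$, then conclusions (1)–(3) of Proposition 3.6 hold with $c=\mu\cos\delta$.*

*Proof.* By conjugation and convexity, $P+itK\succeq\mu I$ whenever $|t|\le\tan\delta$. The term containing $\cot(\varphi/2)A$ in (3.10) is nonnegative. Hence (3.5) holds. ∎

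In particular, if $\alpha<\cos\delta$, all sufficiently small steps work for every weight matrix. For the Jacobi rule without inertia, the condition reduces to the classical $A\prec2I$.

### 3.3. The Sharp Gauss–Seidel Condition

To reach the exact threshold, we keep the nonnegative term discarded above and use the full strength of Lemma 3.4.

**Theorem 3.8.** *Let Assumption 3.3 hold, with the Gauss–Seidel rule and overlap $q\ge2$. Suppose that*
$$
\mu:=\Big(1-\frac{\alpha}{\cos\delta}\Big)(1-\eta)-\frac\eta2\Big(\tan\delta\,\cot\frac\pi q-1\Big)_+>0. \tag{3.11}
$$
*Then, for every $x^0$,*
$$
\sum_{k\ge1}\|x^{k+1}-x^k\|_\gamma^2\le\Big(\frac{q+1}{\mu\cos\delta}\Big)^2\|x^0-x^\star\|_\gamma^2,
$$
*and conclusions (2) and (3) of Proposition 3.6 hold.*

*For $\alpha=0$, condition (3.11) is equivalent to (1.3). For $\delta\le\pi/q$, it holds for all $\eta<1$ and all $\alpha<\cos\delta$.*

*Proof.* For the Gauss–Seidel rule,
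$$
P=\Big(1-\frac\alpha{\cos\delta}\Big)(I-A_d)+\frac12A_d,\qquad 2K_{jl}=\operatorname{sgn}(j-l)A_{jl}.
$$
Let $y_j=\sqrt{\gamma_j}B_jv_j$. The form $v^*(2iK+\cot(\varphi/2)A)v$ is a sum over the rows of $B$. Each row contributes the Hermitian form of the $q\times q$ matrix
$$
N_{jl}=\cot(\varphi/2)+i\operatorname{sgn}(j-l),
$$
evaluated at that row's entries of the participating $y_j$, padded with zeros if necessary.

We diagonalise $N$. Let $\omega=(\varphi+2\pi m)/q$ with $0\le m<q$, and let $a_j=e^{ij\omega}$. Then
$$
(Na)_j-(Na)_{j-1}=i(a_j+a_{j-1})=\cot(\omega/2)(a_j-a_{j-1}),
$$
so $Na-\cot(\omega/2)a$ is a constant vector. Its last entry is
$$
\big(\cot\tfrac\varphi2+i\big)\sum_la_l-\big(\cot\tfrac\omega2+i\big)a_q.
$$
This vanishes, because $\cot(t/2)+i=2i/(1-e^{-it})$ and $\sum_la_l=a_q(1-e^{-i\varphi})/(1-e^{-i\omega})$. Thus the eigenvalues of $N$ are the $q$ distinct numbers $\cot(\omega/2)$. The smallest is $-\cot(\kappa\pi/q)$, where $\kappa=1-\varphi/(2\pi)$. Consequently,
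$$
v^*\Big(iK+\frac12\cot\frac\varphi2\,A\Big)v\ge-\frac12\cot\frac{\kappa\pi}{q}\ v^*A_dv .
$$

Lemma 3.4 gives $\psi\le\kappa\delta$. We claim that
$$
\frac{\tan(\kappa\delta)}{\tan(\kappa\pi/q)}\le\Theta:=\max\Big\{1,\ \tan\delta\,\cot\frac\pi q\Big\}.
$$
This is immediate if $\delta\le\pi/q$. Otherwise the logarithmic derivative of the ratio with respect to $\kappa$ is
$$
\frac{2\delta}{\sin(2\kappa\delta)}-\frac{2\pi/q}{\sin(2\kappa\pi/q)}\ge0,
$$
because $t/\sin t$ increases on $(0,\pi)$. The ratio is therefore at most its value at $\kappa=1$.

Condition (3.11) forces $\alpha<\cos\delta$. The right side of (3.10) is now at least
$$
\Big(1-\frac\alpha{\cos\delta}\Big)v^*(I-A_d)v-\frac{\Theta-1}{2}\,v^*A_dv\ \ge\ \mu\|v\|^2 .
$$
So (3.5) holds with $c=\mu\cos\delta$. Finally, the same decomposition into rows and the Cauchy–Schwarz inequality give $\|C\|\le(q-1)\eta$. Since $I+C-A=I-A_d-C^T$, we have $b\le q+1$. ∎

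**Remark 3.9.** The total number of blocks does not appear. If the blocks are rectangular tiles of a grid, each larger than the blur kernel, then $q\le4$. Angle $\pi/4$ then suffices however many tiles there are.

## 4. Sharpness and Necessity

### 4.1. Divergence beyond the Threshold

**Theorem 4.1.** *Let $p=q\ge3$, $\eta\in(0,1)$ and $\alpha\in[0,1)$. Let $w_{jl}=1-\tau$ for $l<j$, where $0<\tau\le1$. Suppose that $0<\delta<\pi/2$ and*
$$
\frac{\tau\eta}{2}\Big(1+\tan\delta\,\cot\frac\pi q\Big)>(1-\alpha)(1-\eta)+\eta. \tag{4.1}
$$
*Then there is a linear strict contraction $\mathcal D$ on $\mathbb R^2$, of angle less than $\delta$, with the following property. For $h(x)=\frac\eta2\|\sum_jx_j\|^2$, $\gamma_j=1$ and $\mathcal D_j=\mathcal D$, the fixed point is unique, but Algorithm 1 diverges exponentially for every $x^0$ outside a proper subspace.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $\zeta\ne1$ near $1$, let $\xi$ be the solution of
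$$
\xi^q=\frac{\zeta}{\zeta+\tau(1-\zeta)}
$$
near $e^{2\pi i/q}$, and put $v_j=\xi^{-j}$. Summing geometric series gives
$$
M(\zeta)v=m(\zeta)v,\qquad m(\zeta)=(1-\alpha\zeta)(1-\eta)+\eta+\frac{\tau\eta\,\xi}{1-\xi}.
$$
As $\zeta\to1$,
$$
m(\zeta)\to(1-\alpha)(1-\eta)+\eta-\frac{\tau\eta}{2}+\frac{i\tau\eta}{2}\cot\frac\pi q .
$$
The argument $\beta$ of this limit lies in $(0,\pi/2)$, and (4.1) says that $\beta+\delta>\pi/2$.

Choose $\vartheta\in(0,\pi/2)$ with $-\delta<\vartheta+\beta-\pi<0$, and set $\zeta=1-\varepsilon e^{i\vartheta}$. For small $\varepsilon>0$, we have $|\zeta|<1$, and $R=-(1-\zeta)m(\zeta)$ lies in the interior of $S_\delta$.

Multiplication by $(1+R)^{-1}$ is a strict contraction $\mathcal D$ of angle $|\arg R|$. Since $\operatorname{Re}R>0$, the only fixed point is $0$. By (3.6), $x^k=\zeta^{-k}v$ solves the recursion and grows exponentially.

It remains to start from rest. Pairs $(x^0,x^{-1})$ with subexponential orbits form a proper invariant subspace. If it contained every pair $(x^0,x^0)$, it would also contain every $(x^1-x^0,0)$. The linear map $x^0\mapsto x^1-x^0$ is injective, by uniqueness of the fixed point, and hence surjective. The subspace would then contain all pairs, a contradiction. ∎

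For $\tau=1$ and $\alpha=0$, condition (4.1) is exactly the strict reverse of (1.3). Moreover, for any $\tau>0$, any $\eta>0$ and any inertia, it holds when $\delta$ is close to $\pi/2$. Thus, with three or more fully coupled blocks, **no positive step size works for all firmly nonexpansive denoisers**. Among the uniform weights, only the Jacobi rule avoids this failure.

### 4.2. Unrestricted Overlap

By Theorem 3.8, convex proximal maps are admissible for every overlap. We show that no other firmly nonexpansive map is.

**Theorem 4.2.** *Let $\mathcal D:\mathbb R^n\to\mathbb R^n$ be firmly nonexpansive but not the proximal map of a convex function, and let $0<\eta<1$. There are $p$ and a strongly convex least-squares function $h$, with $\|B_j\|^2\le\eta$, for which the following holds. The Gauss–Seidel sweep with $\mathcal D_j=\mathcal D$, $\gamma_j=1$ and $\alpha=0$ has a unique fixed point, and its derivative there exists and has an eigenvalue of modulus greater than one.*

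*If $\mathcal D$ is affine, or is $C^1$ with invertible Jacobian, almost every orbit fails to converge.*

*Proof.* If the Jacobian were symmetric almost everywhere, mollification would show that $\mathcal D$ is a gradient. Moreau's theorem [23] states that a nonexpansive gradient of a convex function is a convex proximal map. Hence $J=\mathcal D'(z_0)$ exists and is non-symmetric at some $z_0$. For $|\zeta|<1$, put
$$
X(\zeta)=(1-\zeta)J(I-\zeta J)^{-1}.
$$

*Step 1: a scalar equation.* Choose $a\in\mathbb C^n$ with $a^*Ja$ non-real. For $v=(I-\zeta_1J)a$,
$$
v^*X(\zeta_1)v=(1-\zeta_1)(a^*Ja-\|Ja\|^2)+|1-\zeta_1|^2\|Ja\|^2.
$$
This has negative real part for a suitable $\zeta_1$ in the unit disc close to $1$. Fix the corresponding $v$ and let $f(\zeta)=v^*X(\zeta)v$.

Monotonicity gives $\operatorname{Re}f(0)\ge0$. The nonconstant harmonic function $\operatorname{Re}f$ therefore has zeros, and none is isolated. Pick $\zeta_0\ne0$ with $f(\zeta_0)=i\omega$ and $\omega$ real. As $c\to\infty$, choose integers $k_c$ with $2\pi k_c/c\to\omega$. Hurwitz's theorem, applied near $\zeta_0$ to $f-(\log\zeta+2\pi ik_c)/c$, shows that
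$$
\zeta e^{-cf(\zeta)}=1 \tag{4.2}
$$
has a root in the disc for large $c$. Fix such a $c$.

*Step 2: the coupling.* Let $U$ be the $2\times n$ matrix with rows $\operatorname{Re}v^T$ and $\operatorname{Im}v^T$, and let $O$ be the rotation by $\pi/2$. Take $p=2m$ blocks, with $B_j$ alternately equal to $\sqrt{c/m}\,U$ and $\sqrt{c/m}\,OU$.

The sweep with denoiser $J$ is
$$
s_0=\sum_jB_jx_j,\qquad x_j^+=J(x_j-B_j^Ts_{j-1}),\qquad s_j=s_{j-1}+B_j(x_j^+-x_j).
$$
Substituting $x=\zeta x^+$ gives $s_j=(I-B_jX(\zeta)B_j^T)s_{j-1}$. Let $T_m(\zeta)$ be the ordered product of these $2\times2$ matrices.

A nonzero solution of $s_0=\zeta T_m(\zeta)s_0$ yields an eigenvector of the sweep with eigenvalue $1/\zeta$. Indeed, set $x_j^+=-(I-\zeta J)^{-1}JB_j^Ts_{j-1}$. Telescoping gives $s_p=\sum_jB_jx_j^+\ne0$, and then $s_0=\sum_jB_j\zeta x_j^+$, as required.

Locally uniformly in the disc,
$$
T_m\to\exp\big(-c(Z+OZO^T)\big),\qquad Z=UX(\zeta)U^T .
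$$
The matrix $Z+OZO^T$ commutes with $O$, and has the eigenvector $(1,i)^T$ with eigenvalue $f(\zeta)$. The limit of $\det(I-\zeta T_m)$ therefore vanishes at a root of (4.2), and equals $1$ at $\zeta=0$. By Hurwitz's theorem, the sweep has an eigenvalue outside the closed unit disc for large $m$. Also $\|B_j\|^2<\eta$ for large $m$.

*Step 3: the fixed point.* Add $\frac\varepsilon2\|x-\bar x\|^2$ to $\frac12\|Bx\|^2$. Take $\varepsilon>0$ small enough to preserve the unstable eigenvalue and the step bound. With $x_j^\star=\mathcal D(z_0)$, choose $\bar x$ so that $x_j^\star-\nabla_jh(x^\star)=z_0$ for all $j$.

Then $x^\star$ is a fixed point, and it is unique by strong monotonicity. By the chain rule, the derivative of the sweep at $x^\star$ is the perturbed linear sweep.

The affine case is now immediate. In the $C^1$ case, the sweep has invertible Jacobian because $\eta<1$. For any such map, the points whose orbits converge to a fixed point with spectral radius greater than one form a null set [24]. ∎

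### 4.3. A Non-convex Block

Consider the simplest splitting of a dictionary model, with coupling $\frac12\|X-Z\|^2$ and step size $\eta$:
$$
X^{k+1}\in\operatorname{Prox}_\theta\big((1-\eta)X^k+\eta Z^k\big),\qquad
Z^{k+1}=\mathcal D\big((1-\eta)Z^k+\eta X^{k+1}\big). \tag{4.3}
$$
Here $\operatorname{Prox}_\theta(z)=\arg\min_x\{\theta(x)+\frac12\|x-z\|^2\}$, with the step size absorbed into $\theta$.

**Theorem 4.3.** *For an arbitrary map $\mathcal D:\mathbb R^n\to\mathbb R^n$, the following are equivalent.*

*(a) There is a proper function $\phi$ with $\mathcal D(z)\in\operatorname{Prox}_\phi(z)$ for every $z$.*

*(b) For every $\eta\in(0,1)$ and every proper closed $\theta$, iteration (4.3) has no nonconstant periodic orbit.*

*If (a) fails, a cycle occurs for a function $\theta$ with finite domain, and every proximal step along that cycle is unique.*

*Proof.* Under (a), comparison with the previous iterate in each proximal problem shows that $\theta(X)+\phi(Z)+\frac\eta2\|X-Z\|^2$ decreases by at least $(1-\eta)/2$ times the squared increment. This gives (b).

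Suppose that (a) fails. By Rockafellar's theorem [25, Theorem 24.8], a cyclically monotone map is a selection of $\partial g$ for a proper closed convex $g$. It then satisfies (a) with $\phi=g^*-\frac12\|\cdot\|^2$, where $g^*$ is the convex conjugate; compare [26]. So $\mathcal D$ is not cyclically monotone. There are points $z_k$, indexed modulo $m$, such that $x_k=\mathcal D(z_k)$ satisfies
$$
\sum_k\langle x_k,z_{k+1}\rangle>\sum_k\langle x_k,z_k\rangle. \tag{4.4}
$$
Take $m\ge2$ minimal.

Maximise $\sum_k\langle x_k,z_{\varpi(k)}\rangle$ over permutations $\varpi$. Every maximiser contains a cycle satisfying (4.4), so by minimality it is a single $m$-cycle. Relabel so that $k\mapsto k+1$ is a maximiser. Strict complementarity for the assignment linear programme [27] gives numbers $a_k,b_l$ with
$$
\langle x_k,z_l\rangle\le a_k+b_l,
$$
where equality holds exactly when some maximiser sends $k$ to $l$.

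All diagonal inequalities are strict. Hence any cycle of equality pairs satisfies (4.4). An equality pair $(k,l)$ with $l\ne k+1$ would give the shorter cycle $l\to l+1\to\dots\to k\to l$. Therefore $l=k+1$ is the unique maximiser of $\langle x_k,z_l\rangle-b_l$. In particular, the $z_l$ are distinct.

For $\eta$ close to $1$, the points $u_l=(z_l-(1-\eta)x_{l-1})/\eta$ are distinct as well. Define $\theta(u_l)=b_l-\frac12\|u_l\|^2$, and $\theta=+\infty$ elsewhere. Then $\operatorname{Prox}_\theta(z)$ selects the maximisers of $\langle z,u_l\rangle-b_l$. The strict inequalities persist for $\eta$ close to $1$, so
$$
\operatorname{Prox}_\theta\big((1-\eta)u_k+\eta x_k\big)=\{u_{k+1}\}.
$$
Also $(1-\eta)x_k+\eta u_{k+1}=z_{k+1}$. Thus $(X^k,Z^k)=(u_k,x_k)$ is a nonconstant periodic orbit. ∎

## 5. Conclusion

Gauss–Seidel plug-and-play does not need an objective function on linear inverse problems. It tolerates nonlinear, non-conservative denoisers up to the angle $\pi/q$, and beyond that angle the step-size threshold is (1.3). This tolerance disappears when the overlap is unrestricted or another block is non-convex, and proximal structure is then necessary.

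Our positive results concern least-squares couplings and constant parameters. Convergence of the whole sequence is proved when the fixed point is unique. We have not decided the equality case in (1.3), or the exact threshold with positive inertia or intermediate weights.
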